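\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\ms}[1]{[\![#1]\!]}

\title{The $H_2$-optimal Control of CSVIU Systems:\\
Discounted and Long-Run Solutions under Riccati Solvability Alone,\\
and the Limits of Overtaking Optimality}
\author{Claude}
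\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discounted and long-run $H_2$ control problems of discrete-time CSVIU (Control and State Variation Increase Uncertainty) systems are solved under a single hypothesis: the associated Riccati equation has a positive semidefinite solution. With discounting, this hypothesis is also necessary for the cost to be finite from every state. No rank condition, detectability, convexity or noise density is needed. There is an optimal feedback equal to the Riccati feedback plus a bounded term, and it is stabilizing exactly when the Riccati gain is. It satisfies a normal equation containing a noise--costate covariance that is missing from the law of do Val and Campos.

When the undiscounted Riccati equation is solvable and the weight is $\alpha>1$, the least growth constant of the energy is the optimal power divided by $\alpha-1$. If, moreover, the noise has full support and its additive part has full rank, an overtaking optimal control exists if and only if one stationary feedback is optimal for all finite horizons. This fails for almost all such systems with more outputs than inputs. At $\alpha=1$, overtaking optimality holds under positivity and centering conditions on the noise. Examples show that all three parts of the earlier main theorem need correction.
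\end{abstract}

\section{Introduction}

A plant is often known well only near one operating point, and a model fitted there loses credibility as the state and the input move away. CSVIU models express this loss through noise whose intensity depends on the absolute values of the state and control coordinates, see \cite{CVV,VS,PNV}. In discrete time the model is
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+(\sigma_x+\bar\sigma_x\diag|x_k|)\varepsilon^x_k
+(\sigma_u+\bar\sigma_u\diag|u_k|)\varepsilon^u_k+\sigma\omega_k,\\
y_k&=Cx_k+Du_k,
\end{aligned}
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $y_k\in\R^p$ and a given $x_0$. The vectors $\xi_k=(\varepsilon^x_k,\varepsilon^u_k,\omega_k)\in\R^{n+m+r}$ are i.i.d., with zero mean and identity covariance. A control belongs to the admissible class $\mathcal U$ if each $u_k$ is square integrable and measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $\xi_0,\dots,\xi_{k-1}$.

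For $\alpha>0$ and $N\le\infty$, consider the energy
\[
J^\alpha_N(u)=\sum_{0\le k<N}\alpha^kE\|y_k\|^2 .
\]
The optimal energy norm, for $\alpha<1$ and $x_0=0$, and the optimal power norm are
\[
\mathcal E_2^\alpha=\inf_{u\in\mathcal U}J^\alpha_\infty(u),\qquad
\mathcal P_2=\inf_{u\in\mathcal U}\limsup_{N\to\infty}\frac1NJ^1_N(u).
\]
A control $u^*$ is \emph{overtaking optimal} if $\limsup_N\,(J^\alpha_N(u^*)-J_N^\alpha(u))\le0$ for every $u\in\mathcal U$. The stability notion is that of \cite{VC}.

\begin{definition}\label{def:stab}
For $\alpha<1$, a feedback is \emph{$\alpha$-stabilizing} if $\sum_k\alpha^kE\|x_k\|^2<\infty$ for all $x_0$. For $\alpha\ge1$, the requirement is that there be constants $c_0,c_1$ and uniformly bounded vectors $\zeta_N$ with
$\sum_{k\le N}\alpha^kE\|x_k\|^2\le c_0\|x_0-\zeta_N\|^2+c_1N\alpha^N$ for all $x_0$ and $N$.
\end{definition}

Pedrosa, Nereu and do Val \cite{PNV} studied the discounted problem with $C^\top C\succ0$. The closest result to ours is Theorem 3.1 of do Val and Campos \cite{VC}; all statements about \cite{VC} refer to its arXiv version of June 2021. That theorem assumes $D^\top D\succ0$, stochastic detectability, solvability of a Riccati equation and, for $\alpha>1$, a spectral radius bound. It asserts (I) a formula for the optimal law, (II) formulas for the norms and overtaking optimality for $\alpha>1$, and (III) stability. None of the three holds as stated, see Example \ref{ex:law}, Example \ref{ex:lqg} and Remark \ref{rem:detect}. We therefore use no result of \cite{VC}, and obtain the following.

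First, for $\alpha\le1$, Theorem \ref{th:main} gives the optimal law and the optimal norms assuming only that the Riccati equation is solvable. It also gives a necessary and sufficient condition for stability. For $\alpha<1$ its hypothesis is necessary for finite cost from every state (Proposition \ref{prop:nec}).

Second, Theorem \ref{th:counter} treats every $\alpha>1$ assuming only that the \emph{undiscounted} Riccati equation is solvable. The least value of $\limsup_N\alpha^{-N}J_N^\alpha$ is $\mathcal P_2/(\alpha-1)$, and one control attains it for all $\alpha>1$. When $\xi_k$ has full support and $\sigma$ has rank $n$, the theorem characterizes the existence of overtaking optimal controls. Existence turns out to be exceptional if $p>m$. The overtaking property is recovered at $\alpha=1$, under positivity and centering conditions (Theorem \ref{th:one}).

\paragraph{The Inaction Region}
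Optimal CSVIU controls may vanish on an open set of states. In \cite{VC} the threshold for this inaction depends only on the Riccati solution and the noise matrices. Theorem \ref{th:normal} shows that the true threshold also contains a covariance between the noise and the next costate, the analogue of the second adjoint variable of Bismut \cite{Bis}. This term alone can create an inaction region. It also makes the optimal law depend on more than the second moments of the noise.

\paragraph{Related Methods}
The Riccati facts that we use are of a classical kind \cite{DK,FH}. General average cost theory yields optimality equations from ergodicity, or from inf-compactness and equicontinuity hypotheses \cite{HL,FL}. Here the noise may be discrete and the cost degenerate. We subtract the Riccati quadratic and compare trajectories driven by the same noise and the same correction $u_k-Gx_k$ to the Riccati feedback. Propagating Lipschitz bounds through a Bellman operator \cite{Hin} and finding additive eigenvalues by Schauder's theorem \cite{CD} are known devices.

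The midpoint argument for overtaking goes back to Gale \cite{Gal}, and stochastic overtaking results are due to Leizarowitz \cite{Lei87,Lei96}. Nonexistence is known in growth models with a negative discount rate \cite{Koo}, in Markov decision chains \cite{Bro,NV}, and in deterministic LQ problems \cite{HYZ}. The last paper also patches controls over successive horizons, as we do. Bertucci, Lasry and Lions \cite{BLL} allow discount rates of both signs, but for reflected diffusions with finite optimal cost.

Section \ref{sec:pre} collects the preliminary estimates and Section \ref{sec:opt} proves the main theorem. Section \ref{sec:normal} derives the normal equation, Section \ref{sec:over} studies overtaking, and Section \ref{sec:con} concludes.

\section{Notation and Preliminary Results}\label{sec:pre}

For $U\succeq0$, write $\|x\|_U^2=x^\top Ux$ and, for a random vector, $\ms X_U=(E\|X\|_U^2)^{1/2}$. A function $g$ is \emph{$(\ell,U)$-Lipschitz} if $|g(x)-g(x')|\le\ell\|x-x'\|_U$ for all $x,x'$. Absolute values and inequalities of vectors are componentwise. The symbols $\odot$, $\dagger$, $\Diag$ and $r_\sigma$ denote the Hadamard product, the pseudoinverse, the diagonal part and the spectral radius. The constant $c$ may change from line to line. We drop the superscript $\alpha$ when it is clear.

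Put $z=(x,u)$, $\varepsilon=(\varepsilon^x,\varepsilon^u)$, $F=[A\ B]$ and $H=[C\ D]$. Let $a_i$ and $b_i$, $1\le i\le n+m$, be the columns of $[\sigma_x\ \sigma_u]$ and $[\bar\sigma_x\ \bar\sigma_u]$. Then $y_k=Hz_k$ and $x_{k+1}=f(z_k,\xi_k)$, where
\[
f(z,\xi)=Fz+\sum_i(a_i+|z_i|b_i)\varepsilon_i+\sigma\omega .
\]
Define
\[
\Pi(U)=F^\top UF+\diag(\|b_i\|_U^2),\qquad w_i(U)=2a_i^\top Ub_i,\qquad
\varpi(U)=\sum_i\|a_i\|_U^2+\tr(\sigma^\top U\sigma).
\]
The vector $w(U)$ lists the diagonals of the operators $\mathcal W_x(U)$ and $\mathcal W_u(U)$ of \cite{VC}. The identity covariance, the bound $\bigl||z_i|-|z_i'|\bigr|\le|z_i-z_i'|$ and the Cauchy--Schwarz inequality give
\begin{align}
E\|f(z,\xi)\|_U^2&=\|z\|^2_{\Pi(U)}+\langle w(U),|z|\rangle+\varpi(U),\label{eq:mom}\\
E\|f(z,\xi)-f(z',\xi)\|_U^2&\le\|z-z'\|^2_{\Pi(U)},\label{eq:inc}\\
|\langle w(U),|z|-|z'|\rangle|&\le2\varpi(U)^{1/2}\|z-z'\|_{\Pi(U)}.\label{eq:w}
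\end{align}
By \eqref{eq:mom}, and \eqref{eq:w} with $z'=0$, every trajectory satisfies
\begin{equation}\label{eq:two}
\bigl|\ms{x_{k+1}}_U-\ms{z_k}_{\Pi(U)}\bigr|\le\varpi(U)^{1/2}.
\end{equation}

\paragraph{The Riccati Equation}
Let $\mathcal Z_x(U)=\Diag(\bar\sigma_x^\top U\bar\sigma_x)$, $\mathcal Z_u(U)=\Diag(\bar\sigma_u^\top U\bar\sigma_u)$, and
\begin{gather*}
\Sigma(U)=B^\top UA+\alpha^{-1}D^\top C,\qquad
\Lambda(U)=B^\top UB+\mathcal Z_u(U)+\alpha^{-1}D^\top D,\\
G(U)=-\Lambda(U)^\dagger\Sigma(U),\qquad
\Ric^\alpha(U)=C^\top C+\alpha\bigl(A^\top UA+\mathcal Z_x(U)+\Sigma(U)^\top G(U)\bigr).
\end{gather*}
Since $H^\top H+\alpha\Pi(U)\succeq0$, we have $\ran\Sigma(U)\subset\ran\Lambda(U)$. Completing the square gives
\begin{equation}\label{eq:square}
\|Hz\|^2+\alpha\|z\|^2_{\Pi(U)}=\|x\|^2_{\Ric^\alpha(U)}+\alpha\|u-G(U)x\|^2_{\Lambda(U)}.
\end{equation}
Our hypothesis is
\[
(\mathrm R_\alpha)\qquad \Ric^\alpha(U)=U\ \text{ has a solution }U\succeq0 .
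\]
Set $P^\alpha_0=0$ and $P^\alpha_{N+1}=\Ric^\alpha(P^\alpha_N)$. When there is a minimal solution $L\succeq0$, the symbols $\Sigma,\Lambda,G,w$ without an argument are evaluated at $L$, and
\[
K=\begin{bmatrix}I\\G\end{bmatrix},\qquad \LG(U)=K^\top\Pi(U)K,\qquad
\varrho=\limsup_{k\to\infty}\|\LG^k(L)\|^{1/(2k)}.
\]
The following lemma, proved in Appendix \ref{app:ric}, takes the place of detectability.

\begin{lemma}\label{lem:ric}
\begin{enumerate}
\item[i)] $(\mathrm R_\alpha)$ holds if and only if $\{P_N\}$ is bounded. In that case $P_N$ increases to the minimal solution $L$, and for each $\eta\in(0,1)$ we have $P_N\succeq(1-\eta)L$ for large $N$.
\item[ii)] Under $(\mathrm R_\alpha)$, $\alpha\varrho^2<1$. For each $\theta>\varrho$ there are a matrix $M$ and a number $\nu>0$ with $L\preceq M\preceq\nu^2L$ and $\LG(M)\preceq\theta^2M$.
\item[iii)] If $\alpha\ge1$, then $P_N^1\preceq P_N^\alpha\preceq\alpha^NP^1_N$. In particular, $(\mathrm R_\alpha)$ implies $(\mathrm R_1)$.
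\end{enumerate}
\end{lemma}

Write $v=u-Gx$, so that $z=Kx+(0,v)$ and $\|z\|_{\Pi(M)}\le\theta\|x\|_M+\nu\|v\|_\Lambda$. By \eqref{eq:two} and \eqref{eq:inc}, trajectories driven by the same noise satisfy
\begin{align}
\ms{x_{k+1}}_M&\le\theta\ms{x_k}_M+\nu\ms{v_k}_\Lambda+\varpi(M)^{1/2},\label{eq:iss}\\
\ms{x_{k+1}-x'_{k+1}}_M&\le\theta\ms{x_k-x'_k}_M+\nu\ms{v_k-v_k'}_\Lambda.\label{eq:diss}
\end{align}
These bounds also hold for square integrable initial states independent of the driving noise. Note from \eqref{eq:square} that $\|HKx\|\le\|x\|_L$.

\paragraph{Finite Horizons}
The next lemma is proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
Let $U\succeq0$, let $g$ be $(\ell,U)$-Lipschitz, and put $\ell'=\ell+2\varpi(U)^{1/2}$ and
\[
\phi_g(z)=\varpi(U)+\langle w(U),|z|\rangle+Eg(f(z,\xi)).
\]
Then $\phi_g$ is $(\ell',\Pi(U))$-Lipschitz, and hence $(\ell',\Lambda(U))$-Lipschitz in $u$. With $v=u-G(U)x$,
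\begin{equation}\label{eq:step}
\|Hz\|^2+\alpha E\bigl[\|f(z,\xi)\|_U^2+g(f(z,\xi))\bigr]
=\|x\|^2_{\Ric^\alpha(U)}+\alpha\bigl(\|v\|^2_{\Lambda(U)}+\phi_g(z)\bigr).
\end{equation}
The minimum in
\[
\mathcal B_Ug(x)=\alpha\min_v\bigl\{\|v\|^2_{\Lambda(U)}+\phi_g(x,G(U)x+v)\bigr\}
\]
is attained by a bounded Borel function of $x$ with values in $\ran\Lambda(U)$. Every minimizer satisfies $\|v\|_{\Lambda(U)}\le\ell'$. The function $\mathcal B_Ug$ is $(\sqrt\alpha\,\ell',\Ric^\alpha(U))$-Lipschitz.
\end{lemma}

Let $V_0=0$ and $V_j(x)=\min_u\{\|Hz\|^2+\alpha EV_{j-1}(f(z,\xi))\}$. Let $\delta_j(z)\ge0$ be the expression in braces minus $V_j(x)$. By Lemma \ref{lem:step} and induction, $V_j-\|\cdot\|^2_{P_j}$ is $(\ell_j,P_j)$-Lipschitz, where $\ell_0=0$ and $\ell_{j+1}=\sqrt\alpha\,(\ell_j+2\varpi(P_j)^{1/2})$. Since $V_j(0)\ge0$,
\begin{equation}\label{eq:coer}
V_j(x)\ge\tfrac12\|x\|_{P_j}^2-\tfrac12\ell_j^2 .
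\end{equation}
For $u\in\mathcal U$ and $t\le N$, telescoping gives
\begin{equation}\label{eq:dp}
J_N(u)=J_t(u)+\alpha^tEV_{N-t}(x_t)+\sum_{k=t}^{N-1}\alpha^kE\delta_{N-k}(z_k).
\end{equation}
Each $\delta_j$ is continuous and vanishes along a Borel feedback of linear growth. These feedbacks are therefore optimal from any time $t$ to the horizon $N$.

\begin{proposition}\label{prop:nec}
Each of the following implies $(\mathrm R_\alpha)$:
\begin{enumerate}
\item[i)] $\alpha<1$, and for every $x_0$ some $u\in\mathcal U$ has $J_\infty(u)<\infty$;
\item[ii)] there are constants $c$ and $c_N$ with $V_N(x)\le c\|x\|^2+c_N$ for all $x$ and $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), the $P_j$ increase and $\sum_j\alpha^{j/2}<\infty$, so $\ell_N^2\le c\tr P_N$. Applying \eqref{eq:coer} to multiples of the unit vectors gives $\sum_{i=1}^nV_N(te_i)\ge\frac12(t^2-nc)\tr P_N$. Fix $t^2>nc$. The left side is bounded in $N$, hence so is $P_N$. In case (ii), letting $x\to\infty$ along rays in \eqref{eq:coer} gives $P_N\preceq2cI$. Lemma \ref{lem:ric}(i) concludes both cases.
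\end{proof}

\section{The Optimal Solution}\label{sec:opt}

\begin{theorem}\label{th:main}
Assume $(\mathrm R_\alpha)$. If $\alpha>1$, assume also that $\alpha\varrho<1$.
\begin{enumerate}
\item[I.] There are $\lambda\in\R$ and a $(c,L)$-Lipschitz function $h$, with $h(0)=0$, such that $V(x)=\|x\|_L^2+h(x)$ solves
\begin{equation}\label{eq:bell}
V(x)+\lambda=\min_u\bigl\{\|Hz\|^2+\alpha EV(f(z,\xi))\bigr\}.
\end{equation}
The minimum is attained by $\bar u(x)=Gx+\bar v(x)$, with $\bar v$ Borel and bounded. Let $\delta(z)\ge0$ be the expression in braces minus its minimum. For all $u\in\mathcal U$ and $N$,
\begin{equation}\label{eq:ver}
J_N(u)+\alpha^NEV(x_N)=V(x_0)+\sum_{k<N}\alpha^k\bigl(\lambda+E\delta(z_k)\bigr),
\end{equation}
so $\bar u$ minimizes the left side for every $N$.

\item[II.] If $\alpha<1$, then for every $x_0$
\[
\min_{u\in\mathcal U}J_\infty(u)=J_\infty(\bar u)=V(x_0)+\frac{\lambda}{1-\alpha},
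\qquad\text{and so}\qquad\mathcal E_2^\alpha=\frac\lambda{1-\alpha}.
\]
If $\alpha=1$, there is $c$ such that, for all $x_0$, $N$ and $u\in\mathcal U$,
\begin{equation}\label{eq:regret}
J_N(u)\ge N\lambda-c,\qquad J_N(\bar u)\le N\lambda+V(x_0)+c .
\end{equation}
Thus $\mathcal P_2=\lambda$ and $\bar u$ attains it. Moreover, $|(1-\beta)\mathcal E_2^\beta-\mathcal P_2|\le c(1-\beta)$ for $0<\beta<1$.

\item[III.] The feedback $\bar u$ is $\alpha$-stabilizing if and only if $\alpha r_\sigma(\LG)<1$. The same is true of the feedback $Gx$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (I)]
For $\alpha\le1$, Lemma \ref{lem:ric} gives $\alpha\varrho<\sqrt\alpha\le1$. So in all cases we can fix $\theta\in(\varrho,1/\alpha)$ and the corresponding $M$ and $\nu$. Let $\ell\ge0$ solve $\ell=\alpha\theta(\ell+2\varpi(L)^{1/2})$. Let $\mathcal K$ be the set of $(\ell,M)$-Lipschitz functions that vanish at $0$. It is convex, and by the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence.

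Each $g\in\mathcal K$ is $(\nu\ell,L)$-Lipschitz, so Lemma \ref{lem:step} applies with $U=L$. By \eqref{eq:inc} for $M$, \eqref{eq:w} for $L$, and $\Pi(L)\preceq\Pi(M)$,
\[
\alpha|\phi_g(x,Gx+v)-\phi_g(x',Gx'+v)|
\le\alpha(\ell+2\varpi(L)^{1/2})\|K(x-x')\|_{\Pi(M)}\le\ell\|x-x'\|_M .
\]
The bound is uniform in $v$. Hence $g\mapsto\mathcal B_Lg-\mathcal B_Lg(0)$ maps $\mathcal K$ into itself.

This map is continuous. Indeed, if $g_j\to g$ in $\mathcal K$, then $\phi_{g_j}\to\phi_g$ pointwise by dominated convergence, and locally uniformly because the Lipschitz constants are bounded. By Lemma \ref{lem:step}, all the minimizations can be restricted to one compact set of $v$. So $\mathcal B_Lg_j\to\mathcal B_Lg$ locally uniformly.

The Schauder--Tychonoff theorem now gives $h\in\mathcal K$ and $\lambda$ with $\mathcal B_Lh=h+\lambda$. By \eqref{eq:step}, this is \eqref{eq:bell}, and
\begin{equation}\label{eq:red}
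h(x)+\lambda+\delta(z)=\alpha\bigl(\|v\|_\Lambda^2+\phi_h(z)\bigr).
\end{equation}
Lemma \ref{lem:step} supplies $\bar v$. Identity \eqref{eq:ver} follows by telescoping, as $V$ has quadratic growth.
\end{proof}

\begin{proof}[Proof of part (II)]
Let $\alpha<1$ and $J_\infty(u)<\infty$. Fix $j$ with $P_j\succeq L/2$. By \eqref{eq:dp} and \eqref{eq:coer},
\[
J_{N+j}(u)-J_N(u)\ge\alpha^N\bigl(\tfrac14\ms{x_N}_L^2-c\bigr).
\]
The left side tends to $0$. Hence $\alpha^N\ms{x_N}^2_L\to0$ and $\alpha^NEV(x_N)\to0$. So \eqref{eq:ver} gives
\[
J_\infty(u)=V(x_0)+\frac\lambda{1-\alpha}+\sum_k\alpha^kE\delta(z_k).
\]
Since $V$ is bounded below, \eqref{eq:ver} also shows that $J_\infty(\bar u)<\infty$. This proves the discounted case.

Let $\alpha=1$, so that $\theta<1$. The upper bound in \eqref{eq:regret} follows from \eqref{eq:ver} and $\inf V>-\infty$. For the lower bound put $S_k=\sum_{i<k}E\delta(z_i)$. Comparing $v$ with $0$ in \eqref{eq:red} gives
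\[
\delta(z)\ge\|v\|^2_\Lambda-c\|v\|_\Lambda\ge\tfrac12\|v\|_\Lambda^2-\tfrac12c^2 .
\]
Thus $\ms{v_i}^2_\Lambda\le2S_k+c$ for $i<k$. By \eqref{eq:iss}, there is $c_1>0$, independent of $x_0$, $u$ and $k$, with
\begin{equation}\label{eq:state}
\ms{x_k}_L^2\le c_1\bigl(1+\|x_0\|_L^2+S_k\bigr).
\end{equation}
Fix $j$ with $L-P_j\preceq L/(4c_1)$. The nonquadratic parts of $V$ and $V_j$ are $(c,L)$-Lipschitz, so $V-V_j\le\|\cdot\|_L^2/(2c_1)+c$. For $N\ge j$, equations \eqref{eq:dp}, \eqref{eq:ver} and \eqref{eq:state} yield
\begin{equation}\label{eq:lower}
\begin{aligned}
J_N(u)&\ge V(x_0)+(N-j)\lambda+S_{N-j}-E(V-V_j)(x_{N-j})\\
&\ge N\lambda+\tfrac12S_{N-j}-c,
\end{aligned}
\end{equation}
because $V-\frac12\|\cdot\|_L^2$ is bounded below. Enlarging $c$ covers $N<j$ in \eqref{eq:regret}. The last assertion follows from \eqref{eq:regret} at $x_0=0$ and the identity $J^\beta_\infty=(1-\beta)\sum_{N\ge1}\beta^{N-1}J^1_N$.
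\end{proof}

\begin{proof}[Proof of part (III)]
For either feedback $v_k$ is bounded. So, for each $U\succeq0$, \eqref{eq:two} gives a constant $c_U$, independent of $x_0$ and $k$, with
\begin{equation}\label{eq:both}
\bigl|\ms{x_{k+1}}_U-\ms{x_k}_{\LG(U)}\bigr|\le c_U .
\end{equation}
Put $\varsigma=r_\sigma(\LG)$. Suppose that $\alpha\varsigma<1$. Choose $\vartheta>0$ with $\varsigma<\vartheta^2<1/\alpha$, taking $\vartheta>1$ if $\alpha<1$. The matrix $U=\sum_k\vartheta^{-2k}\LG^k(I)\succeq I$ satisfies $\LG(U)\preceq\vartheta^2U$. Hence
\[
\ms{x_k}_U\le\vartheta^k\|x_0\|_U+c_U\sum_{i<k}\vartheta^i .
\]
For $\alpha<1$ this is $O(\vartheta^k)$. For $\alpha\ge1$ the sum is bounded, and it vanishes at $k=0$. In both cases Definition \ref{def:stab} holds, with $\zeta_N=0$.

Suppose that $\alpha\varsigma\ge1$. The operator $\LG$ preserves the semidefinite cone, so the Perron--Frobenius theorem for cones \cite[Ch.~1]{BP} gives $U\succeq0$, $U\ne0$, with $\LG(U)=\varsigma U$. By \eqref{eq:both}, $\ms{x_{k+1}}_U\ge\sqrt\varsigma\,\ms{x_k}_U-c_U$. If $\alpha<1$, then $\varsigma>1$ and
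\[
\ms{x_k}_U\ge\varsigma^{k/2}\bigl(\|x_0\|_U-c_U/(\sqrt\varsigma-1)\bigr).
\]
The discounted state energy is then infinite for large $\|x_0\|_U$. If $\alpha\ge1$, take $x_0=te$ with $\|e\|_U=1$. For each $N$,
\[
\liminf_{t\to\infty}\ t^{-2}\sum_{k\le N}\alpha^k\ms{x_k}_U^2\ge N+1,
\]
whereas Definition \ref{def:stab} would bound the left side independently of $N$.
\end{proof}

\begin{remark}\label{rem:detect}
Detectability in \cite{VC} asks for a matrix $Y$ such that the operator
\[
U\mapsto(A+YC)^\top U(A+YC)+\mathcal Z_x(U)
\]
has spectral radius below $1/\alpha$. This does not ensure stability. The system $x_{k+1}=x_k+u_k+\omega_k$, $y_k=x_k-u_k$, with $\alpha=1$ and $L=0$, meets all hypotheses of \cite[Thm.~3.1]{VC}. Its optimal law $u=x$ gives $x_{k+1}=2x_k+\omega_k$.

Detectability does suffice if $D^\top D\succ0$ and $D^\top C=0$. To see this, suppose $\alpha\varsigma\ge1$, and let $X\succeq0$ be an eigenvector of the adjoint of $\LG$ for $\varsigma$. Pairing $X$ with $L=C^\top C+G^\top D^\top DG+\alpha\LG(L)$ gives $CX=0$ and $GX=0$. Then $X$ is also an eigenvector for $\varsigma$ of the adjoint of the displayed operator, a contradiction.
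\end{remark}

\begin{remark}
For $\alpha>1$, the condition $\alpha\varrho<1$ cannot be relaxed to $\alpha\varrho\le1$. Nor can it be replaced by the condition $\alpha r_\sigma(A+BG)<1$ of \cite{VC}. Take $x_{k+1}=(1+|x_k|/\alpha)\varepsilon^x_k$, with $\varepsilon_k^x=\pm1$ and $y=(x,u)$. Then $L=\alpha/(\alpha-1)$, $A+BG=0$ and $\varrho=1/\alpha$. A solution $h$ must be even and satisfy $h(t)+\lambda=\alpha L+2Lt+\alpha h(1+t/\alpha)$ for $t\ge0$. For $s>0$, the quotient $Q(s)=(h(L+s)-h(L))/s$ then obeys $Q(s)=2L+Q(s/\alpha)$. So $h$ is not Lipschitz.
\end{remark}

\section{The Normal Equation and the Inaction Region}\label{sec:normal}

The hypotheses of Theorem \ref{th:main} are in force in this section. Separating the absolute values, write $\phi_g(z)=\psi_g(z,|z|)$, where
\[
\psi_g(z,t)=\varpi(L)+\langle w,t\rangle+Eg\Bigl(Fz+\sum_i(a_i+t_ib_i)\varepsilon_i+\sigma\omega\Bigr).
\]
The minimization in \eqref{eq:bell} need not be convex. The following assumption makes it convex, and is used only where it is named.

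\begin{assumption}\label{as:pos}
$w(U)\ge0$ for all $U\succeq0$, and each $\varepsilon_i$ has zero conditional mean given the other components of $\xi$.
\end{assumption}

The first condition says that $\mathcal W_x$ and $\mathcal W_u$ are positive operators. The second holds, for instance, when the components of $\xi$ are independent. Put $\Gamma_g(x,x')=g(x)+g(x')-2g(\frac{x+x'}2)$.

\begin{lemma}\label{lem:cvx}
Under Assumption \ref{as:pos}, the function $h$ in Theorem \ref{th:main} can be chosen convex. Then $\psi_h$ is convex, it is nondecreasing in $t\ge0$, and
\begin{equation}\label{eq:mid}
\phi_h(z)+\phi_h(z')-2\phi_h\bigl(\tfrac{z+z'}2\bigr)\ge E\,\Gamma_h\bigl(f(z,\xi),f(z',\xi)\bigr)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Taking $U=ee^\top$ gives $\langle e,a_i\rangle\langle e,b_i\rangle\ge0$ for all $e$. So either $b_i=0$ or $a_i=\kappa_ib_i$ with $\kappa_i\ge0$. Let $g\in\mathcal K$ be convex, so that $\psi_g$ is convex. If $b_i\ne0$, the conditional Jensen inequality shows that the expectation in $\psi_g$, as a function of $t_i$, is least at $t_i=-\kappa_i$. Since also $w\ge0$, $\psi_g$ is nondecreasing in $t\ge0$. Therefore
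\[
\phi_g\bigl(\tfrac{z+z'}2\bigr)\le\psi_g\bigl(\tfrac{z+z'}2,\tfrac{|z|+|z'|}2\bigr),
\]
which is \eqref{eq:mid} for $g$. Thus $\phi_g$ is convex, and so is the partial minimum $\mathcal B_Lg$. The fixed point can then be taken in the compact convex set of convex members of $\mathcal K$.
\end{proof}

We make this choice of $h$ whenever Assumption \ref{as:pos} holds. Let $\partial$ denote Clarke's generalized gradient. A \emph{costate at $z$} is a measurable function $\mu$ with $\mu(\xi)\in\partial h(f(z,\xi))$ almost surely. It is bounded, and we set
\[
\bar\mu=E\mu(\xi),\qquad q_i=E[\varepsilon_i\,b_i^\top\mu(\xi)].
\]
A \emph{sign vector of $z$} is any $s\in[-1,1]^{n+m}$ with $s_i=\sign z_i$ whenever $z_i\ne0$. The superscripts $x$ and $u$ select the first $n$ and the last $m$ components.

\begin{theorem}\label{th:normal}
Let $u$ attain the minimum in \eqref{eq:bell} at $x$. There are a costate and a sign vector at $z=(x,u)$ such that, with $\gamma=(w+q)\odot s$,
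\begin{equation}\label{eq:normal}
\Lambda u+\Sigma x+\tfrac12\bigl(B^\top\bar\mu+\gamma^u\bigr)=0 .
\end{equation}
If $h$ is differentiable at $x$, as it is almost everywhere, they can be chosen so that also
\begin{equation}\label{eq:costate}
\alpha^{-1}\nabla h(x)=(A+BG)^\top\bar\mu+\gamma^x+G^\top\gamma^u .
\end{equation}
Under Assumption \ref{as:pos}, $u$ is a minimizer if and only if \eqref{eq:normal} holds for some costate and sign vector with $(w+q)^u\ge0$. In that case $u=0$ is a minimizer at $x$ if and only if
\[
|2\Sigma x+B^\top\bar\mu|\le(w+q)^u\quad\text{for some costate at }(x,0).
\]
\end{theorem}

\begin{proof}
We use two rules from \cite[Thms.~2.7.2 and 2.3.10]{Cla}. When the integrand has an integrable Lipschitz constant, a generalized gradient of an integral is the integral of a measurable selection of generalized gradients. For a $C^1$ map $\Phi$ and a Lipschitz $g$, $\partial(g\circ\Phi)\subset(D\Phi)^\top\partial g(\Phi)$. Together with Filippov's selection lemma, they show that each element of $\partial\psi_h(z,|z|)$ equals $(F^\top\bar\mu,w+q)$ for some costate.

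Suppose that $h$ is differentiable at $x$. There is a $C^1$ function $\chi$, with $\chi\le h$ near $x$, $\chi(x)=h(x)$ and $\nabla\chi(x)=\nabla h(x)$ \cite[Prop.~8.5]{RW}. Let $v=u-Gx$. For $\eta\ge0$ consider, on a small closed ball around $(x,v)$, the function
\[
(x',v')\mapsto\|v'\|_\Lambda^2+\psi_h\Bigl(z',\bigl(\sqrt{(z_i')^2+\eta}\,\bigr)_i\Bigr)-\alpha^{-1}\chi(x')+\|x'-x\|^2+\|v'-v\|^2,
\]
where $z'=Kx'+(0,v')$. By \eqref{eq:red}, its only minimizer for $\eta=0$ is $(x,v)$. By uniform convergence, minimizers $(x^\eta,v^\eta)$ tend to $(x,v)$ as $\eta\downarrow0$, and are eventually interior.

Apply Fermat's rule and the chain rule at these points. The derivatives $z_i^\eta/\sqrt{(z_i^\eta)^2+\eta}$ converge along a subsequence to a sign vector $s$ of $z$. The map $\partial\psi_h$ is bounded and has a closed graph. In the limit we obtain $(\zeta,\beta)\in\partial\psi_h(z,|z|)$ with
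\[
2\Lambda v+(\zeta+\beta\odot s)^u=0,\qquad K^\top(\zeta+\beta\odot s)=\alpha^{-1}\nabla h(x).
\]
Since $\Lambda v=\Lambda u+\Sigma x$, these are \eqref{eq:normal} and \eqref{eq:costate}. For an arbitrary $x$, freeze $x'=x$ and omit $\chi$; the same argument gives \eqref{eq:normal}.

Under Assumption \ref{as:pos}, Lemma \ref{lem:cvx} shows that $u$ is a minimizer exactly when $(u,|u|)$ minimizes the convex function
\[
\Psi(u',t)=\|u'-Gx\|_\Lambda^2+\psi_h\bigl((x,u'),(|x|,t)\bigr)
\]
over the cone $\{t\ge|u'|\}$. This holds exactly when some $(\zeta,\beta)\in\partial\Psi(u,|u|)$ satisfies $|\zeta|\le\beta$ and $\langle\zeta,u\rangle+\langle\beta,|u|\rangle=0$. Equivalently, $\beta\ge0$ and $\zeta=-\beta\odot s^u$ for a sign vector $s$. Finally, $\partial\Psi(u,|u|)$ consists precisely of the vectors $(2\Lambda v+B^\top\bar\mu,(w+q)^u)$. One inclusion follows as in the first paragraph, and the other by integrating the subgradient inequality for $h$. Taking $u=0$ gives the last assertion.
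\end{proof}

The corresponding equations of \cite{VC} have $q=0$. The term cannot be dropped.

\begin{example}\label{ex:law}
Let $n=3$, $m=1$ and $\alpha\le1$, and let $\xi$ have independent components. With $^+$ denoting the next state, take
\[
x_1^+=\omega,\qquad x_2^+=|u|\varepsilon^u,\qquad x_3^+=(1+|x_2|)\varepsilon^x_2,\qquad y=(x_1-u,\ x_3).
\]
Here $A=0$, $\mathcal Z_x$ is nilpotent, $D^\top D=1$ and $L=\diag(\alpha^2/(1+\alpha^2),\alpha,1)$. So the hypotheses of \cite[Thm.~3.1]{VC} hold. As $B=0$ and $w^u=0$, that theorem gives the law $u=x_1/(1+\alpha^2)$ and the norm $\mathcal P_2=3/2$.

Put $\kappa=E|\varepsilon^u|>0$ and $g(t)=\min_u\{(t-u)^2+\alpha^2(u^2+2\kappa|u|)\}$. Substitution shows that \eqref{eq:bell} is solved by
\[
V(x)=g(x_1)+\alpha(x_2^2+2|x_2|)+x_3^2,\qquad\lambda=\alpha(1+Eg(\omega)),
\]
with the unique minimizer
\[
\bar u(x)=\frac{\sign(x_1)\max\{|x_1|-\alpha^2\kappa,\,0\}}{1+\alpha^2}.
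\]
There is thus an inaction region, due entirely to $q$, whose width depends on $E|\varepsilon^u|$. For $\alpha=1$ we have $g(t)>t^2/2$ when $t\neq0$, so $\mathcal P_2>3/2$.
\end{example}

\section{The Overtaking Criterion}\label{sec:over}

Throughout this section $(\mathrm R_1)$ holds. The objects $L,\Lambda,G,K,M,V,h,\lambda,\delta,\bar u$ and $\theta<1$ are those of $\alpha=1$.

\begin{theorem}\label{th:one}
Assume $(\mathrm R_1)$ and Assumption \ref{as:pos}. For every $x_0$ and $u\in\mathcal U$,
\[
\lim_{N\to\infty}\bigl(J^1_N(u)-J^1_N(\bar u)\bigr)=\sum_{k\ge0}E\delta(z_k)\in[0,\infty].
\]
Hence $\bar u$ is overtaking optimal for $\alpha=1$. Its output satisfies $E\|\bar y_k\|^2\to\mathcal P_2$.
\end{theorem}

\begin{proof}
If the sum is infinite, the limit follows from \eqref{eq:regret} and \eqref{eq:lower}. For the other case, add \eqref{eq:red} at $z$ and $z'$, and subtract twice its value at their midpoint. By \eqref{eq:mid} and $\delta\ge0$,
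\[
\Gamma_h(x,x')+\delta(z)+\delta(z')\ge\tfrac12\|v-v'\|_\Lambda^2+E\,\Gamma_h\bigl(f(z,\xi),f(z',\xi)\bigr).
\]
Consider two trajectories driven by the same noise, each with a finite sum $\sum_kE\delta$. Summing the last inequality gives $\sum_k\ms{v_k-v_k'}_\Lambda^2<\infty$. By \eqref{eq:diss}, $\ms{x_k-x_k'}_M\to0$. By \eqref{eq:state}, $\ms{x_k}_L$ and $\ms{x_k'}_L$ are bounded. Therefore
\begin{equation}\label{eq:merge}
|EV(x_k)-EV(x_k')|\le c\,\ms{x_k-x_k'}_L\bigl(1+\ms{x_k}_L+\ms{x'_k}_L\bigr)\to0 .
\end{equation}
Apply this to $u$ and $\bar u$, and subtract their identities \eqref{eq:ver}. This gives the limit.

Next apply \eqref{eq:merge} to $(\bar x_{k+1})_{k\ge0}$ and to the optimal closed loop started at $x_0$ and driven by $\xi_1,\xi_2,\dots$. The $k$th state of the latter has the law of $\bar x_k$. Hence $E\|\bar y_k\|^2-\lambda=EV(\bar x_k)-EV(\bar x_{k+1})\to0$.
\end{proof}

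Positivity cannot simply be omitted, as the following example in the spirit of \cite{Bro} shows.

\begin{example}
Let $\alpha=1$, $n=5$, $m=2$ and $x_0=0$, with
\begin{gather*}
x_1^+=u_1-u_2,\qquad x_2^+=u_1+u_2,\qquad x_3^+=x_2,\qquad x_{3+i}^+=(1-|u_i|)\varepsilon_i^u\quad(i=1,2),\\
\|y\|^2=\|u\|^2+(u_1+u_2)^2+2x_1^2+x_3^2+x_4^2+x_5^2 .
\end{gather*}
An action $u$ taken at a time $k\le N-3$ contributes $\frac53+6\sum_i(|u_i|-\frac16)^2$ to $J_N$. At time $N-2$ it contributes $4\|u\|^2+\sum_i(1-|u_i|)^2-2u_1u_2$, and at time $N-1$ it contributes $2\|u\|^2+2u_1u_2$.

If $J_N-\frac53N$ is bounded above, then $S=6\sum_{k,i}E(|u_{k,i}|-\frac16)^2$ is finite. The sequence $\pi_k=E[u_{k,1}u_{k,2}]$ is then bounded, and
\[
J_N=\tfrac53N+c_*+S+2(\pi_{N-1}-\pi_{N-2})+o(1),
\]
with $c_*$ independent of the control. The two controls $u_k=\frac16(1,\pm(-1)^k)$ have $S=0$, and for each $N$ one of them has $\pi_{N-1}-\pi_{N-2}=-\frac1{18}$. An overtaking optimal control would need $\limsup_k(\pi_{k+1}-\pi_k)\le-\frac1{18}$ with $\pi_k$ bounded. So none exists.
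\end{example}

The counter-discounted problem behaves differently.

\begin{theorem}\label{th:counter}
Assume $(\mathrm R_1)$, and let $\alpha>1$.
\begin{enumerate}
\item[I.] For every $x_0$,
\[
\min_{u\in\mathcal U}\ \limsup_{N\to\infty}\alpha^{-N}J_N^\alpha(u)=\frac{\mathcal P_2}{\alpha-1}.
\]
One control, possibly history dependent, attains the minimum for all $\alpha>1$. Under Assumption \ref{as:pos}, the stationary feedback $\bar u$ does so.

\item[II.] Suppose that $\xi$ has full support and $\sigma$ has rank $n$. The following are equivalent:
\begin{enumerate}
\item[a)] an overtaking optimal control exists for some $x_0$;
\item[b)] one stationary Borel feedback of linear growth minimizes $J_N^\alpha$ for all $N<\infty$ and all $x_0$.
\end{enumerate}

\item[III.] Suppose in addition that $D^\top D\succ0$, and put $G_0=-(D^\top D)^{-1}D^\top C$. The feedback in (b) can only be $u=G_0x$, and (a) implies
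\begin{equation}\label{eq:obst}
B^\top P_1(A+BG_0)+\mathcal Z_u(P_1)G_0=0,\qquad P_1=(C+DG_0)^\top(C+DG_0).
\end{equation}
If $p>m$, then \eqref{eq:obst} fails for Lebesgue almost every $(A,B,C,D)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (I)]
Put $R_N=\alpha^{-N}J_N^\alpha(u)$. Summing $\alpha R_{k+1}-R_k=E\|y_k\|^2$ gives
\[
J_N^1(u)=(\alpha-1)\sum_{k=1}^NR_k+R_N .
\]
So \eqref{eq:regret} implies $\limsup_NR_N\ge\lambda/(\alpha-1)$. If $E\|y_k\|^2\to\lambda$, then $R_N\to\lambda/(\alpha-1)$ for every $\alpha>1$. Under Assumption \ref{as:pos}, $\bar u$ has this property by Theorem \ref{th:one}. In general we obtain it by restarting $\bar u$ at random times.

Let $e_k$ be the value of $E\|y_k\|^2-\lambda$ under $\bar u$ from the state $0$. By \eqref{eq:regret}, sums of $e_k$ over intervals are uniformly bounded.

Since $\xi$ is not constant, a long block of noise values generates a finite partition whose cells have arbitrarily small probability. We can therefore choose integers $0=t_0<t_1<\cdots$, with $t_i-t_{i-1}\ge i$, and random times $\tau_i\in\{t_i,\dots,t_i+i-1\}$, $i\ge2$, such that $\tau_i$ is a function of $(\xi_k)_{t_{i-2}\le k<t_{i-1}}$ and
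\[
\sum_{t=t_i}^{t_i+i-1}\Bigl|P(\tau_i=t)-\frac1i\Bigr|\le\frac1i .
\]
The $\tau_i$ are independent. Let an auxiliary state $\tilde x_k$ start at $0$ and follow the closed loop of $\bar u$ with the actual noise, except that it is reset to $0$ at each $\tau_i$. Let $\tilde y_k$ be its output. Apply to the actual system the control
\[
u_k=Gx_k+\bar v(\tilde x_k).
\]

Let $t_i\le k<t_{i+1}$, with $i\ge3$. The last reset up to time $k$ is $\tau_i$ or $\tau_{i-1}$. Both are $\mathcal F_{t_{i-1}}$-measurable and at least $t_{i-1}$. Hence
\[
E\|\tilde y_k\|^2-\lambda=\sum_{t\le k}P(\tau_i=t)\,e_{k-t}+P(\tau_i>k)\sum_tP(\tau_{i-1}=t)\,e_{k-t}.
\]
Replacing the laws by uniform ones shows that both sums are $O(1/i)$.

By \eqref{eq:iss}, $\ms{x_k}_M$ is bounded. The same inequality, applied conditionally on $\mathcal F_{t_{i-1}}$, gives $E[\|x_k\|_M^2\mid\mathcal F_{t_{i-1}}]\le2\theta^{2i}\|x_{t_{i-1}}\|_M^2+c$. The two systems use the same correction $v$, so \eqref{eq:diss} yields
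\begin{align*}
\ms{x_k-\tilde x_k}_M^2&\le\theta^2\ms{x_{k-1}-\tilde x_{k-1}}_M^2+E\bigl[\|x_k\|_M^2\mathbf 1_{\{\tau_i=k\}}\bigr]\\
&\le\theta^2\ms{x_{k-1}-\tilde x_{k-1}}_M^2+c(\theta^{2i}+1/i).
\end{align*}
Thus $y_k-\tilde y_k=HK(x_k-\tilde x_k)\to0$ in mean square, and $E\|y_k\|^2\to\lambda$.
\end{proof}

\begin{proof}[Proof of part (II)]
Clearly (b) implies (a). Conversely, let $u^*$ be overtaking optimal. In this proof $J_N,V_j,P_j,\delta_j$ refer to the weight $\alpha$, as do $G(\cdot)$ and $\Lambda(\cdot)$ when they carry an argument. By \eqref{eq:iss}, the feedback $Gx$ has bounded $E\|y_k\|^2$. Comparison with it gives $J_N(u^*)=O(\alpha^N)$, and so $\sup_kE\|y_k^*\|^2<\infty$.

\emph{Step 1: for each $j$, $E\delta_j(z_k^*)\to0$ as $k\to\infty$.}
Otherwise $E\delta_j(z_k^*)\ge\eta>0$ for infinitely many $k$. For such a $k$ put $N=k+j$. Let $u^N$ follow $u^*$ before time $k$ and be optimal for the horizon $N$ from then on. By \eqref{eq:dp},
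\[
J_N(u^N)\le J_N(u^*)-\eta\alpha^{N-j}.
\]
Suppose that a control $u$ has been specified before some time $t$. Take such a $k>t$, and continue $u$ by $u_i=u_i^N+G(x_i-x_i^N)$ for $t\le i<N$. Up to time $t$, the trajectory of $u^N$ is that of $u^*$ and does not depend on $N$. So \eqref{eq:diss} gives $E\|y_i-y_i^N\|^2\le c\theta^{2i}$ for all $i<N$, with $c$ independent of $N$. Since $\sum_{i<N}\alpha^i\theta^{2i}=o(\alpha^N)$ and $J_N(u^N)=O(\alpha^N)$, Minkowski's inequality yields
\[
J_N(u)\le J_N(u^N)+o(\alpha^N)\le J_N(u^*)-1
\]
when $k$ is large. By \eqref{eq:dp}, continuing from time $t$ with the optimal feedbacks for the horizon $N$ does at least as well, and we adopt this continuation.

Start with $t=0$, and repeat the construction with the last $N$ as the new $t$. This gives a time-varying feedback $u$ with $J_N(u)\le J_N(u^*)-1$ for infinitely many $N$, a contradiction.

\emph{Step 2: reduction and tightness.}
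If $x\in\ker L$ and $v\in\ker\Lambda$, then \eqref{eq:square} at weight $1$ shows that $z=Kx+(0,v)$ has $Hz=0$ and $\Pi(L)z=0$. Consequently $Hz$ and $Lf(z,\xi)$ depend only on the orthogonal projection $(\hat x,\hat v)$ of $(x,v)$ onto $\ran L\times\ran\Lambda$. By Lemma \ref{lem:ric}(iii), $P_j\preceq\alpha^jL$, so $V_j(x)=V_j(\hat x)$. Thus $\delta_j$ too depends only on $(\hat x,\hat v)$.

Fix $l$ with $P^1_l\succeq L/2$. At weight $1$, \eqref{eq:dp} and \eqref{eq:coer} give
\[
\tfrac14\ms{x_k^*}_L^2\le c+\sum_{i=k}^{k+l-1}E\|y_i^*\|^2,
\]
so $\ms{x_k^*}_L$ is bounded. By \eqref{eq:square} and \eqref{eq:two},
\[
\ms{v_k^*}_\Lambda^2\le E\|y_k^*\|^2+\bigl(\ms{x^*_{k+1}}_L+\varpi(L)^{1/2}\bigr)^2
\]
is bounded as well. Hence the laws of $(\hat x_k^*,\hat v_k^*)$ are tight.

\emph{Step 3: a common minimizer at every state.}
Pass to a subsequence of times $k$ along which both $(\hat x^*_k,\hat v^*_k)$ and $(\hat x^*_{k+1},\hat v^*_{k+1})$ converge in law. The $\delta_j$ are continuous and nonnegative. By Step 1, the second limit is carried by the closed set
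\[
Z=\{(x,v)\in\ran L\times\ran\Lambda:\ \delta_j(x,Gx+v)=0\text{ for all }j\ge1\}.
\]
Its first marginal is the law of the projection of $f(Kx+(0,v),\xi)$ onto $\ran L$, where $(x,v)$ has the first limit law and is independent of $\xi$. For each $z$, the map $\xi\mapsto f(z,\xi)$ is affine and onto $\R^n$. Since $\xi$ has full support, this marginal has full support in $\ran L$. So the first coordinates of points of $Z$ are dense in $\ran L$.

Since $P_l\succeq P_l^1\succeq L/2$, we have $\Lambda(P_l)\succeq\Lambda/(2\alpha)$. On $Z$ we have $\delta_{l+1}=0$, so Lemma \ref{lem:step} bounds $\|Gx+v-G(P_l)x\|_\Lambda$. Thus $\|v\|\le c(1+\|x\|)$ on $Z$. By density and closedness, $Z$ has a nonempty compact section over every $x\in\ran L$. Its lexicographic minimum $v^\circ(x)$ is a Borel function. Every $\delta_j$ vanishes along the feedback $u=Gx+v^\circ(\hat x)$, and \eqref{eq:dp} gives (b).
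\end{proof}

\begin{proof}[Proof of part (III)]
Optimality for $N=1$ forces $u=G_0x$. Optimality for $N=2$ and Lemma \ref{lem:step} then show that $\|(G_0-G(P_1))x\|_{\Lambda(P_1)}$ is bounded in $x$, and hence zero. So $\Sigma(P_1)+\Lambda(P_1)G_0=0$, which is \eqref{eq:obst}.

The left side of \eqref{eq:obst} is rational in $(A,B,C,D)$. If $p>m$, choose $D$ of rank $m$ and $C\ne0$ with $D^\top C=0$. The left side then equals $B^\top C^\top CA$, which is nonzero for suitable $A$ and $B$. Its zero set is therefore Lebesgue null.
\end{proof}

The proof of part (II) compares $u^*$ only with feedback controls. Parts (II) and (III) thus remain valid when the competitors are restricted to feedbacks, as in \cite{VC}.

\begin{example}\label{ex:lqg}
Let $x_{k+1}=x_k+u_k+\omega_k$ and $y_k=(x_k,u_k)$, with Gaussian noise. The Riccati equation $L=1+\alpha L/(1+\alpha L)$ has a solution $L>1$ for every $\alpha>0$. The closed-loop coefficient is $1/(1+\alpha L)<1/\alpha$, and $C^\top C=D^\top D=1$. So the hypotheses of \cite[Thm.~3.1]{VC} hold for every $\alpha>1$. However, the left side of \eqref{eq:obst} equals $1$. No overtaking optimal control exists for any $\alpha>1$ and any $x_0$.
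\end{example}

\section{Conclusion}\label{sec:con}

Solvability of the Riccati equation suffices to solve the discounted and long-run $H_2$ problems of \eqref{eq:sys}. The optimal law differs from the Riccati feedback by a bounded term, determined by a Lipschitz solution of a functional equation. Example \ref{ex:law} shows that this term cannot in general be expressed through the system matrices and the noise covariance alone.

For $\alpha>1$ and under $(\mathrm R_1)$, the best growth constant is set by the power norm. With noise of full support and $\sigma$ of full rank, overtaking optimality then requires a feedback that is optimal for all horizons at once. At $\alpha=1$ it holds under Assumption \ref{as:pos}. We leave open the characterization of overtaking optimality for degenerate noise when $\alpha>1$, and without Assumption \ref{as:pos} when $\alpha=1$.

\appendix

\section{Proof of Lemma \ref{lem:ric}}\label{app:ric}

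By \eqref{eq:square},
\begin{equation}\label{eq:var}
\|x\|^2_{\Ric^\alpha(U)}=\min_u\bigl\{\|Hz\|^2+\alpha\|z\|^2_{\Pi(U)}\bigr\}.
\end{equation}
Hence $\Ric^\alpha$ is monotone, and $\Ric^\alpha(tU)\succeq t\Ric^\alpha(U)$ for $0\le t\le1$.

(i) The sequence $P_N$ increases and lies below every semidefinite solution. Conversely, suppose that it is bounded, with limit $L$. Each $P_N$ vanishes on $\ker L$, and $L$ is definite on its range. So $P_N\succeq(1-\eta)L$ for large $N$, and then
\[
(1-\eta)\Ric^\alpha(L)\preceq P_{N+1}\preceq\Ric^\alpha(L).
\]
Letting $N\to\infty$ and $\eta\to0$ gives $\Ric^\alpha(L)=L$.

(ii) By \eqref{eq:square} and \eqref{eq:var},
\[
L=K^\top H^\top HK+\alpha\LG(L),\qquad P_{N+1}\preceq K^\top H^\top HK+\alpha\LG(P_N).
\]
Subtracting and iterating gives $\alpha^N\LG^N(L)\preceq L-P_N$. Fix $N\ge1$ with $L-P_N\preceq L/2$. Since also $\alpha\LG(L)\preceq L$, we get $\alpha^k\LG^k(L)\preceq2^{-\lfloor k/N\rfloor}L$ for all $k$. Thus $\alpha\varrho^2\le2^{-1/N}<1$.

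For $\theta>\varrho$, the series $M=\sum_{k\ge0}\theta^{-2k}\LG^k(L)$ converges. It satisfies $M\succeq L$ and $\LG(M)=\theta^2(M-L)$. All its terms vanish on $\ker L$, so $M\preceq\nu^2L$ for some $\nu$.

(iii) For $\alpha\ge1$, \eqref{eq:var} gives $\Ric^1(U)\preceq\Ric^\alpha(U)$ and $\Ric^\alpha(\alpha^NU)\preceq\alpha^{N+1}\Ric^1(U)$. Induction gives the two inequalities, and (i) gives the implication. \qed

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

By \eqref{eq:inc}, \eqref{eq:w} and the Cauchy--Schwarz inequality, $\phi_g$ is $(\ell',\Pi(U))$-Lipschitz. Since $\|(0,v)\|_{\Pi(U)}\le\|v\|_{\Lambda(U)}$, it is $(\ell',\Lambda(U))$-Lipschitz in $u$. Identity \eqref{eq:step} follows from \eqref{eq:mom} and \eqref{eq:square}.

The function minimized in $\mathcal B_Ug(x)$ is continuous in $(x,v)$, and depends on $v$ only through its projection onto $\ran\Lambda(U)$. Its value at $v$ minus its value at $0$ is at least $\|v\|^2_{\Lambda(U)}-\ell'\|v\|_{\Lambda(U)}$. So the minimum is attained, and every minimizer has $\|v\|_{\Lambda(U)}\le\ell'$. The minimizers in $\ran\Lambda(U)$ lie in a fixed compact set and form a correspondence with closed graph. Their lexicographic minimum is a bounded Borel function of $x$.

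Finally, let $z=(x,G(U)x+v)$ and $z'=(x',G(U)x'+v)$, with the same $v$. Applying \eqref{eq:square} to $z-z'$ gives $\sqrt\alpha\,\|z-z'\|_{\Pi(U)}\le\|x-x'\|_{\Ric^\alpha(U)}$. Hence
\[
\alpha|\phi_g(z)-\phi_g(z')|\le\sqrt\alpha\,\ell'\|x-x'\|_{\Ric^\alpha(U)} .
\]
This bound is uniform in $v$, so it passes to the minimum. \qed

\end{document}
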